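\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\bR}{\underline{R}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Thresholds for Fixing Holes:\\ from Rarely Correct to Exact Algebraic Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the sharp thresholds for the hole-fixing problem studied in [Vassilevska Williams, Xu, Xu, Zhou, SODA 2024]. Confine each of the three matrices of the $n\times n$ matrix multiplication tensor, over an infinite field, to an arbitrary subspace of relative codimension at most $\delta$. For every constant
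\[ \delta<(3-\sqrt5)/2=0.3819\ldots, \]
what remains restricts to a complete product of matrices of size $\Omega(n)$. This threshold is optimal. For general tensors with transitive symmetries the threshold is $1/3$, and logarithmically many broken copies degenerate to an unbroken one. The earlier theorem allowed an inverse logarithmic fraction of holes.

We use this to reduce exact matrix multiplication to matrix multiplication with \emph{exponentially small} success probability, for algebraic algorithms whose degree is small compared with the field size. For example, a division-free arithmetic circuit of degree at most $\sqrt q$ over $\F_q$ that multiplies two random $n\times n$ matrices correctly with probability $q^{-n^2/5}$ must contain $\Omega(n^\omega)$ multiplications. For circuits of degree $q^{o(1)}$ and products of shape $n\times n^\kappa\times n$ with $\kappa\ne1$, the exponent of our probability bound is asymptotically optimal: it is attained by the circuit that always outputs zero. For square matrices it is optimal within a factor $3/2$.
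\end{abstract}

\section{Introduction}

The exponent $\omega(1,\kappa,1)$ measures the arithmetic cost of multiplying an $n\times n^\kappa$ matrix by an $n^\kappa\times n$ matrix, and $\omega=\omega(1,1,1)$. For over three decades the best bounds came from the laser method; see \cite{CW90,DWZ23,VXXZ24}. Recent preprints give $\omega\le 9/4$ over the complex numbers \cite{Ope26}, and $\omega(1,\kappa,1)=2$ for $\kappa\le1/2$ \cite{Uzn26,Li26}.

These exponents are defined by algorithms that return the whole product on every input. How much of that requirement can be dropped before the problem becomes easier?

One version of the question arises inside the laser method. The method produces \emph{broken} tensors, from which some variables, the \emph{holes}, are missing. Vassilevska Williams, Xu, Xu and Zhou \cite[Theorem 7.2]{VXXZ24}, generalizing an argument of Duan, showed how to fix holes in all three dimensions at once. For a tensor with $M$ variable blocks and transitive symmetries, they allow an $O(1/\log M)$ fraction of holes and use $M^{O(1/\log\log M)}$ broken copies.

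Another version arises in average-case complexity. Suppose an algorithm is correct on only a fraction $p$ of its inputs. Blum, Luby and Rubinfeld \cite{BLR93} showed how to correct it when $p$ is close to $1$. Asadi, Golovnev, Gur and Shinkar \cite{AGGS22} and Hirahara and Shimizu \cite{HS23} handled small $p$. The overhead of these reductions is at least $1/p$, so they preserve the exponent only for $p\ge n^{-o(1)}$. In contrast, the algorithm that always outputs zero has $p\approx q^{-3n^2/4}$ on square matrices over $\F_q$. This leaves almost the whole range of $p$ open.

In this paper we find the sharp thresholds for the first question. We then show that a rarely correct algebraic algorithm gives an exact algorithm for a broken tensor, whose holes are subspaces of constant relative size. Fixing these holes answers the second question for algebraic algorithms of moderate degree.

\subsection{Our Results}

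\paragraph{Rarely correct algorithms.}
Our model is the algebraic computation tree with equality tests, defined in Section~\ref{sec:trees}. It includes arithmetic circuits. The \emph{cost} of a tree counts only nonscalar multiplications and divisions. A tree is \emph{errorless} if on every input over the algebraic closure it either answers correctly or gives up.

\begin{theorem}\label{thm:main}
Let $\kappa>0$, $0<\eps<1$, $m=\lceil 25/\eps\rceil$ and $b=\lceil n^\kappa\rceil$, with $n,b\ge m$. Consider a computation tree over a field $\F$ with cost $s$, degree at most $D$, and at most $t$ tests on each path. Let $S\subseteq\F$ have $q$ elements, where
\[ Q:=\frac{q}{(t+1)D}>1. \]
Draw $A\in S^{n\times b}$ and $B\in S^{b\times n}$ uniformly and independently. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The tree outputs $AB$ with probability greater than $Q^{-(1-\eps)n^2b/(n+b)}$.
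\item[(b)] The field has characteristic zero, the tree is errorless, and it outputs $AB$ with probability greater than $Q^{-(1-\eps)nb}$.
\end{enumerate}
Then $s\ge n^{\omega(1,\kappa,1)}/(16m^3)$.
\end{theorem}

Table~\ref{tab:main} compares the theorem with two algorithms of cost zero. The first always outputs the zero matrix. The second does so when $A=0$ and gives up otherwise. In three of the four rows the bounds meet. In those cases the problem is all or nothing: cost $n^{\omega(1,\kappa,1)+o(1)}$ suffices for every input, while cost $o(n^{\omega(1,\kappa,1)})$ cannot improve the leading term of the trivial success exponent.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
setting & $\sigma$ attained at cost $0$ & $\sigma$ forcing cost $\Omega_\eps(n^{\omega(1,\kappa,1)})$\\
\hline
$\kappa<1$ & $n^{1+\kappa}$ & $(1-\eps)\,n^{1+\kappa}$\\
$\kappa=1$ & $3n^2/4$ & $(1-\eps)\,n^2/2$\\
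$\kappa>1$ & $n^2$ & $(1-\eps)\,n^2$\\
errorless, any $\kappa$ & $n^{1+\kappa}$ & $(1-\eps)\,n^{1+\kappa}$\\
\hline
\end{tabular}
\caption{Success probability $q^{-\sigma}$ when $(t+1)D=q^{o(1)}$, ignoring lower-order terms. The first three rows take $S=\F=\F_q$. The last takes characteristic zero and $0\in S$.}\label{tab:main}
\end{table}

The bounds on the degree and the number of tests serve only to convert probability into dimension. The underlying Theorem~\ref{thm:dimension} needs neither. It implies, for instance, that square matrix multiplication costs $\Omega_\eps(n^\omega)$ on \emph{every} algebraic family of input pairs of dimension at least $(3/2+\eps)n^2$. For bilinear algorithms we also obtain a result over every finite field (Corollary~\ref{cor:small}).

\paragraph{Holes in matrix multiplication.}
A broken copy with hole fractions $\delta_X,\delta_Y,\delta_Z$ is obtained by confining the three arguments of a tensor to subspaces of at most these relative codimensions. Deleting variables is a special case.

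\begin{theorem}\label{thm:mm}
Let $\F$ be infinite, $0<\eps<1$, $m=\lceil25/\eps\rceil$ and $a,b,c\ge m$. Suppose that $\delta_X,\delta_Y,\delta_Z\in[0,1]$ satisfy
\begin{equation}\label{eq:golden}
\begin{aligned}
(1-\delta_X)(1-\delta_Y)&\ge\delta_Z+\eps,\\
(1-\delta_Y)(1-\delta_Z)&\ge\delta_X+\eps,\\
(1-\delta_Z)(1-\delta_X)&\ge\delta_Y+\eps.
\end{aligned}
\end{equation}
Then every broken copy of $\ang{a,b,c}$ with these hole fractions restricts to $\ang{\fl{a/m},\fl{b/m},\fl{c/m}}$. Hence the direct sum of any $8m^3$ such copies restricts to $\ang{a,b,c}$.
\end{theorem}

The region is optimal. If one of the inequalities fails with $\eps=0$, then, up to rounding, a broken copy can be zero. For equal fractions the threshold is $(3-\sqrt5)/2$. Over finite fields the theorem holds with degeneration in place of restriction.

\paragraph{Holes in symmetric tensors.}
Definition~\ref{def:sym} gives two notions of symmetry. \emph{Transitive} tensors include all those covered by \cite[Theorem 7.2]{VXXZ24}. \emph{Irreducible} tensors are the analogue for subspace holes.

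\begin{theorem}\label{thm:sym}
Let $T_1,\dots,T_r$ be broken copies of $T$ with hole fractions $\delta_X,\delta_Y,\delta_Z$, where $\delta_X+\delta_Y+\delta_Z\le1-\eps$ and $\eps>0$. Let $r>9\ln M/(2\eps^2)$, with $M$ as specified below.
\begin{enumerate}
\item[(a)] Suppose that $T$ is transitive with $M$ parts in total, and that the holes are whole parts. Then $\bigoplus_jT_j$ degenerates to $T$. If $|\F|>r$, it restricts to $T$.
\item[(b)] Suppose that $\F$ is algebraically closed and that $T$ is irreducible with $M$ variables in total. Then $\bigoplus_jT_j$ restricts to $T$, for arbitrary subspace holes.
\end{enumerate}
\end{theorem}

The threshold $1$ on the sum is optimal in both parts. For the interface tensors of length $N$ in \cite{VXXZ24}, part (a) raises the admissible hole fraction from $1/(8N)$ to any constant below $1/3$. It also lowers the number of copies from $2^{O(N/\log N)}$ to $O(N)$.

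\paragraph{Limitations.}
We give no new numerical bound on $\omega$. The reductions of \cite{AGGS22,HS23} apply to arbitrary algorithms as black boxes, whereas ours is nonuniform and needs an algebraic algorithm. We do not close the gap between $1/2$ and $3/4$ in Table~\ref{tab:main}.

\section{Technical Overview}

\subsection{Overview of Previous Work}

\paragraph{Fixing holes.}
Sch\"onhage \cite{Sch81} treated matrix multiplication with variables missing from two of the three matrices. Duan, Wu and Zhou \cite{DWZ23} treated more general tensors with holes in one dimension. The three-dimensional method of \cite{VXXZ24} spends one broken copy and then recursively builds the seven missing subtensors. With a constant fraction of holes, that recursion gives only a polynomial bound on the number of copies. Subspace holes in one dimension occur in the compression argument behind Strassen's star-convexity theorem \cite{Str88}. Vrana and Zuiddam \cite{VZ26} use a related covering property of tensors with irreducible symmetries.

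The closest recent result is \cite[Theorem 2.11]{Li26}, which builds on \cite{Ope26} and follows earlier work of Vrana. It bounds the asymptotic value of any partial matrix multiplication tensor by its number of terms. Together with a degeneration to coordinate subspaces and the triangle theorem of \cite{BSTT06}, it yields a version of Theorem~\ref{thm:mm} for the asymptotic rank of square products. Theorem~\ref{thm:mm} gives a restriction from one copy, without tensor powers, and it keeps the shape of the product.

\paragraph{Algorithms on subvarieties.}
Truncating a computation at second order goes back to Strassen \cite{Str73}. B\"urgisser, Karpinski and Lickteig \cite{BKL91} used differential methods to show that particular problems of linear algebra are as hard as matrix multiplication. For a bilinear map, the codimension of the zero set is its geometric rank \cite{KMZ23}. Cohen and Moshkovitz \cite{CM22} and Adiprasito, Kazhdan and Ziegler \cite{AKZ21} used tangent spaces to show that a bilinear map which often vanishes has small slice rank. Our Proposition~\ref{prop:errors} is a variant of that argument for arbitrary computations.

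\subsection{Our Improvements}

\paragraph{Moving the holes into corners.}
Permuting rows and columns cannot uncover a large intact submatrix when the holes are random. A generic change of basis does much better. It makes the pivot positions of any space of matrices form a staircase. This is an instance of the Borel-fixedness of generic initial spaces \cite[\S15.9]{Eis95}; Borel-fixed subspaces also underlie the lower bounds of \cite{LM18}. On a coarse grid, almost every block lies entirely inside or entirely outside a staircase. We choose three inside blocks that form a triangle. Each block lifts into its subspace at the price of some unwanted entries, and a weight argument shows that these entries contribute nothing.

\paragraph{Interpolating across copies.}
General symmetric tensors have no such changes of basis. Here we attach to each part a polynomial that equals $1$ at zero and vanishes at the copies where the part is missing. If the three degrees add up to less than the number of copies, interpolation restores every term. This is the mechanism of multiplicative secret sharing \cite{BGW88}. For subspace holes we use polynomial matrices, built one evaluation point at a time as in \cite{BL94}. The main task is to keep all their degrees low together.

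\paragraph{From rare success to holes.}
If an algorithm succeeds often enough, it succeeds on a variety of small codimension $d$. Differentiating twice along that variety gives a bilinear algorithm with $d$ holes among the inputs and at most $d$ among the outputs. The output holes account for the curvature of the variety. An errorless algorithm also computes equations for the variety, so we can compute the curvature and avoid the output holes. Those equations may vanish to high order. We handle this by passing to nearby level sets, following an idea of B\"urgisser \cite{Bur04}.

\section{Preliminaries}

\subsection{Tensors, Restrictions and Rank}

A tensor is a trilinear form $T\colon X\times Y\times Z\to\F$ on finite-dimensional spaces. We also view it as a bilinear map $X\times Y\to Z^*$. It \emph{restricts} to $T'$ if $T'(x,y,z)=T(\phi_Xx,\phi_Yy,\phi_Zz)$ for some linear maps $\phi_X,\phi_Y,\phi_Z$. It \emph{degenerates} to $T'$ if, over $\F((\lambda))$, it restricts to a tensor with coefficients in $\F[[\lambda]]$ that equals $T'$ modulo $\lambda$. In particular, a restriction over the infinite field $\F(\lambda)$ gives a degeneration over $\F$.

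The \emph{rank} $R(T)$ is the least $r$ such that $\ang r=\sum_{i=1}^rx_iy_iz_i$ restricts to $T$. The \emph{border rank} $\bR(T)$ is defined in the same way with degeneration. Both are subadditive and do not increase under restriction. The \emph{slice rank} of $T$ is the least value of $\codim U+\codim V+\codim W$ over subspaces such that $T$ vanishes on $U\times V\times W$.

\subsection{Matrix Multiplication Tensors}

The tensor $\ang{a,b,c}$ is the form $\tr(xyz)=\sum_{i,j,k}x_{ij}y_{jk}z_{ki}$ on $\F^{a\times b}\times\F^{b\times c}\times\F^{c\times a}$. We use two standard facts \cite[Chapter 15]{BCS97}. The exponent $\omega(1,\kappa,1)$ is unchanged by passing to the algebraic closure, and
\begin{equation}\label{eq:bini}
\bR(\ang{n,\lceil n^\kappa\rceil,n})\ge n^{\omega(1,\kappa,1)}.
\end{equation}

\subsection{Holes and Symmetries}

A \emph{broken copy} of $T$ with \emph{hole fractions} $\delta_X,\delta_Y,\delta_Z$ is the form $T|_{U,V,W}$ on subspaces $U\subseteq X$, $V\subseteq Y$, $W\subseteq Z$ with $\codim U\le\delta_X\dim X$, and likewise for $V$ and $W$. Different copies may use different subspaces. A \emph{symmetry} of $T$ is a triple of invertible linear maps on $X,Y,Z$ that preserves $T$. Applying a symmetry to $U,V,W$ gives an isomorphic broken copy.

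\begin{definition}\label{def:sym}
Suppose the variables of $T$ are partitioned into parts in each dimension. Then $T$ is \emph{transitive} if there is a distribution on symmetries that permute the variables and the parts, under which each part is sent to a uniformly random part of its dimension.

A tensor is \emph{irreducible} if its group of symmetries acts irreducibly on each of $X$, $Y$ and $Z$.
\end{definition}

\subsection{Computation Trees}\label{sec:trees}

A \emph{computation tree} is a finite program with two kinds of steps. An arithmetic step applies $+$, $-$, $\times$ or $/$ to inputs, constants or earlier values. A test branches on whether a value is zero. Each leaf either outputs a list of values or gives up. We run the tree on inputs from the algebraic closure of $\F$, and as usual we require that it never divide by zero. Its \emph{cost} is the largest number of multiplications and divisions on a path, not counting those by constants.

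Along a fixed path, every value is a rational function of the inputs. Suppose the tree is meant to compute a map $\mu$. Its \emph{degree} is at most $D\ge1$ if every tested function, and every entry of $\mu$ minus the output at a leaf, has a numerator of degree at most $D$ in lowest terms. For matrix multiplication, a division-free circuit whose outputs have degree at most $D\ge2$ is such a tree with no tests.

The \emph{success set} consists of the inputs over the algebraic closure on which the tree outputs $\mu$. Its codimension is that of its Zariski closure.

\subsection{Triangles in Dense Tripartite Graphs}

\begin{theorem}[Bondy, Shen, Thomass\'e and Thomassen \cite{BSTT06}]\label{thm:bstt}
Let $\rho_1,\rho_2,\rho_3$ be the edge densities between the three pairs of classes of a tripartite graph. If $\rho_1\rho_2+\rho_3>1$, $\rho_2\rho_3+\rho_1>1$ and $\rho_3\rho_1+\rho_2>1$, then the graph contains a triangle.
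\end{theorem}

\section{Fixing Holes in Matrix Multiplication}

In this section $\F$ is infinite.

\subsection{Staircases}

Fix integers $\hat u_1<\dots<\hat u_a$ and $\hat v_1<\dots<\hat v_b$ such that the differences $\hat u_i-\hat v_j$ are distinct. Order the positions $(i,j)$ of an $a\times b$ matrix by increasing $\hat u_i-\hat v_j$. The \emph{pivot} of a nonzero matrix is its first nonzero position. A subspace $U$ has exactly $\dim U$ pivots. A set $P$ of positions is a \emph{staircase} if $(i,j)\in P$ implies $(i',j')\in P$ whenever $i'\le i$ and $j'\ge j$.

\begin{lemma}\label{lem:stair}
Let $U\subseteq\F^{a\times b}$ be a subspace. For all $(g,h)$ in a nonempty Zariski-open subset of $\mathrm{GL}_a\times\mathrm{GL}_b$, the pivots of $gUh^{-1}$ form a staircase.
\end{lemma}

\begin{proof}
For an initial segment $\Sigma$ of the order and a subspace $U'$, let $r_\Sigma(U')$ be the dimension of the projection of $U'$ to the coordinates in $\Sigma$. This is the number of pivots of $U'$ in $\Sigma$. On a nonempty open set of pairs $(g,h)$, all the numbers $r_\Sigma(gUh^{-1})$ take their maximum values. Replace $U$ by one of these translates, and let $P$ be its set of pivots.

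Let $e_p$ be the matrix unit at position $p$, and let $U_0$ be the span of the $e_p$ with $p\in P$. We claim that
\begin{equation}\label{eq:limit}
r_\Sigma(gU_0h^{-1})\le|P\cap\Sigma|\qquad\text{for all }g,h,\Sigma.
\end{equation}
Choose a basis $(x_p)_{p\in P}$ of $U$ in which $x_p$ has pivot $p$ and entry $1$ there. Multiply row $i$ by $\lambda^{\hat u_i}$ and column $j$ by $\lambda^{-\hat v_j}$, and rescale each basis vector to keep its pivot entry equal to $1$. This gives polynomials $x_p(\lambda)$ with $x_p(0)=e_p$. For $\lambda\ne0$, the matrices $gx_p(\lambda)h^{-1}$ span a translate of $U$. By maximality, all minors of order $|P\cap\Sigma|+1$ of their projections to $\Sigma$ vanish. The minors therefore vanish at $\lambda=0$ too, which proves \eqref{eq:limit}.

Suppose now that $p=(i,j)\in P$ and $p'=(i',j)\notin P$ with $i'<i$. Let $\Sigma$ be the initial segment ending at $p'$, and let $g$ add row $i$ to row $i'$. This operation changes a matrix unit only by adding an earlier one. Hence the images of the matrix units indexed by $P\cap\Sigma$ are independent and are supported strictly before $p'$. The projection of $ge_p$ to $\Sigma$ is $e_{p'}$. Thus $r_\Sigma(gU_0)>|P\cap\Sigma|$, contradicting \eqref{eq:limit}. Adding column $j$ to column $j'$ treats the case $p'=(i,j')$ with $j'>j$ in the same way.
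\end{proof}

\subsection{Extracting a Complete Product}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
Let $U,V,W$ be the three subspaces. Cut each of $[a],[b],[c]$ into $m$ consecutive intervals of nearly equal length, numbered $0,\dots,m-1$. This cuts each matrix into $m^2$ blocks. Let $u(i)$ be the number of the interval containing $i\in[a]$. For $j\in[b]$ let $v(j)$ be $m$ times the number of its interval, and for $k\in[c]$ let $w(k)$ be $m^2$ times the number of its interval. Give the variables $x_{ij}$, $y_{jk}$, $z_{ki}$ the \emph{weights}
\[ u(i)-v(j),\qquad v(j)-w(k),\qquad w(k)-u(i). \]
Two entries of one matrix have equal weight exactly when they lie in the same block. Every monomial of $\tr(xyz)$ has total weight zero.

For the first matrix put $\hat u_i=ab\,u(i)+i$ and $\hat v_j=ab\,v(j)+aj$. The numbers $i-aj$ are $ab$ consecutive integers. So the differences $\hat u_i-\hat v_j$ are distinct, and their order refines the order by weight. Define orders for the other two matrices likewise.

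The maps $(x,y,z)\mapsto(g_1xg_2^{-1},\,g_2yg_3^{-1},\,g_3zg_1^{-1})$ are symmetries. Lemma~\ref{lem:stair} imposes three nonempty open conditions on $(g_1,g_2,g_3)$, and these can be met together. We may therefore assume that the pivots of $U$, $V$ and $W$ all form staircases.

Call a block \emph{full} if all its positions are pivots, and \emph{mixed} if only some are. If a block contains a pivot, then every block strictly above it and strictly to its right is full. Each antidiagonal of the block grid thus has at most one mixed block. In the first matrix the mixed blocks cover at most
\[ (2m-1)\lceil a/m\rceil\lceil b/m\rceil\le 8ab/m \]
positions. Hence the full blocks cover at least a $1-\delta_X-8/m$ fraction of that matrix, and similarly for the other two.

Form the tripartite graph on $[a]\sqcup[b]\sqcup[c]$ whose edges are the positions in full blocks. By \eqref{eq:golden}, each of the three expressions in Theorem~\ref{thm:bstt} is at least $1+\eps-24/m>1$. The graph therefore has a triangle. So there are intervals $I,J,K$ such that the blocks $I\times J$, $J\times K$ and $K\times I$ are all full.

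For each position of $I\times J$, take an element of $U$ with that pivot. These elements vanish on all blocks of smaller weight, and their projections to $I\times J$ form a basis of $\F^{I\times J}$. Hence there is a linear map $\phi_X\colon\F^{I\times J}\to U$ with
\[ \phi_X(x)=x+(\text{entries of weight greater than that of }I\times J). \]
Define $\phi_Y$ and $\phi_Z$ in the same way. The weights of our three blocks add up to zero. A monomial contributing to $\tr(\phi_X(x)\phi_Y(y)\phi_Z(z))$ also has total weight zero, and each of its factors weighs at least as much as the corresponding block. All three factors must then lie in the blocks themselves. Consequently
\[ \tr(\phi_X(x)\phi_Y(y)\phi_Z(z))=\tr(xyz), \]
and the broken copy restricts to $\ang{|I|,|J|,|K|}$.

Finally, $a\le2m\fl{a/m}$, and similarly for $b$ and $c$. Block multiplication therefore obtains $\ang{a,b,c}$ from $(2m)^3$ copies of the smaller product.
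\end{proof}

For a finite field, apply the theorem over $\F(\lambda)$ to get a degeneration.

\paragraph{Optimality.}
Delete a $\delta_X$ fraction of the rows of $x$ and a $\delta_Y$ fraction of the columns of $y$. The product $xy$ is then supported on a $(1-\delta_X)(1-\delta_Y)$ fraction of the positions. Deleting the matching entries of $z$ leaves the zero tensor. The other two inequalities are necessary by cyclic symmetry.

\medskip
Below we use only the following consequence of $(1-\delta_X)(1-\delta_Y)\ge1-\delta_X-\delta_Y$:
\begin{equation}\label{eq:sum}
\delta_X+\delta_Y+\delta_Z\le1-\eps\quad\text{implies \eqref{eq:golden}.}
\end{equation}

\section{Fixing Holes in Symmetric Tensors}

Put $\eta=\eps/3$, so that the hypothesis of Theorem~\ref{thm:sym} reads $\ln M<2r\eta^2$. Fix distinct nonzero $\xi_1,\dots,\xi_r\in\F$. If $\F$ is too small, work over $\F(\lambda)$. By Lagrange interpolation there are constants $c_j$ such that
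\begin{equation}\label{eq:lagrange}
f(0)=\sum_{j=1}^rc_jf(\xi_j)\qquad\text{for every polynomial $f$ of degree less than $r$.}
\end{equation}

\subsection{Missing Parts}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(a)]
Apply an independent random symmetry to each copy. A fixed $X$-part is then missing from each copy with probability at most $\delta_X$. By Hoeffding's inequality, it is missing from $(\delta_X+\eta)r$ or more copies with probability at most $e^{-2r\eta^2}<1/M$. The same holds in the other dimensions. Fix an outcome in which this happens for no part.

For a part $P$, define
\[ f_P(\xi)=\prod_{j:\ P\text{ is missing from copy }j}(1-\xi/\xi_j). \]
In copy $j$, multiply the variables of each part $P$ by $f_P(\xi_j)$, and multiply the $X$-variables also by $c_j$. Then identify corresponding variables across the copies. A term of $T$ lying in parts $P,P',P''$ is multiplied by $\sum_jc_j(f_Pf_{P'}f_{P''})(\xi_j)$. We may sum over all $j$, because the summand is zero whenever the term is missing from copy $j$. The polynomial $f_Pf_{P'}f_{P''}$ has degree less than $(\delta_X+\delta_Y+\delta_Z+\eps)r\le r$. By \eqref{eq:lagrange} the multiplier is $1$.
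\end{proof}

\subsection{Missing Subspaces}

Now let $\F$ be algebraically closed and let $T$ be irreducible. Its symmetries form a linear algebraic group $\Gamma$, which has finitely many irreducible components. Fix a subspace $U\subseteq X$. For a subspace $L\subseteq X$, the function $g\mapsto\codim(L+gU)$ attains its minimum over each component on a dense open subset of that component. Let $\varphi_U(L)$ be the average of these minima.

\begin{lemma}\label{lem:average}
If $\codim U\le\delta\dim X$, then $\varphi_U(L)\le\delta\codim L$ for every $L$.
\end{lemma}

\begin{proof}
Since $(L\cap L')+gU\subseteq(L+gU)\cap(L'+gU)$, we have
\[ \codim(L+L'+gU)+\codim((L\cap L')+gU)\ge\codim(L+gU)+\codim(L'+gU). \]
In each component, choose $g$ attaining all four minima. Averaging shows that $\psi(L)=\varphi_U(L)-\delta\codim L$ satisfies
\[ \psi(L+L')+\psi(L\cap L')\ge\psi(L)+\psi(L'). \]
The maximizers of $\psi$ are therefore closed under intersection, so there is a unique smallest one. Left multiplication permutes the components of $\Gamma$, so $\psi$ is $\Gamma$-invariant. The smallest maximizer is then an invariant subspace, hence $0$ or $X$. At both of these, $\psi\le0$.
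\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(b)]
Let $T_j=T|_{U_j,V_j,W_j}$. We choose symmetries $g_1,\dots,g_r$ one at a time. We describe the construction for $X$, with $N=\dim X$, and run it in $Y$ and $Z$ with the same symmetries.

After $j$ steps we hold $X$-valued polynomials $p_1(\xi),\dots,p_N(\xi)$ and degree bounds $d_1\le\dots\le d_N$, with two properties:
\begin{enumerate}
\item[(i)] $p_l(\xi_i)\in g_iU_i$ for all $l$ and all $i\le j$;
\item[(ii)] $p_1(\xi),\dots,p_N(\xi)$ is a basis of $X$ for every $\xi\notin\{\xi_1,\dots,\xi_j\}$.
\end{enumerate}
We start with a constant basis and all $d_l=0$.

\emph{One step.} Write $\xi_*=\xi_{j+1}$ and $U=U_{j+1}$, and let $L_l$ be the span of $p_1(\xi_*),\dots,p_l(\xi_*)$. Given a candidate $g$ for $g_{j+1}$, call $l$ \emph{raised} if $p_l(\xi_*)\notin L_{l-1}+gU$. If $l$ is not raised, subtract from $p_l$ a constant linear combination of the old $p_1,\dots,p_{l-1}$, so that its value at $\xi_*$ lies in $gU$. Its degree is still at most $d_l$. If $l$ is raised, multiply $p_l$ by $\xi-\xi_*$ and increase $d_l$ by one. Then sort by the new degree bounds. Both properties are preserved.

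\emph{Choosing the symmetry.} From each component of $\Gamma$, take an element that attains the minima for all the subspaces $L_l$ in all three dimensions. Let $g$ be uniform among these elements. The number of raised indices greater than $l$ is $\codim(L_l+gU)$. By Lemma~\ref{lem:average}, its expectation is at most $\delta_X(N-l)$ for $0\le l\le N$.

Put $\beta=4\eta$. The sequence $e^{\beta d_l}$ is positive and nondecreasing, so it is a nonnegative combination of indicator functions of final segments of $[N]$. Hence the expected sum of $e^{\beta d_l}$ over the raised indices is at most $\delta_X\sum_le^{\beta d_l}$. In expectation, the step multiplies $\sum_le^{\beta d_l}$ by at most
\[ 1+\delta_X(e^\beta-1)\le e^{\beta\delta_X+\beta^2/8}, \]
where the inequality is Hoeffding's lemma.

Let $\Phi_j$ be the sum of $\sum_le^{\beta(d_l-j\delta_X)}$ and its analogues for $Y$ and $Z$. Some choice of $g$ gives $\Phi_{j+1}\le e^{\beta^2/8}\Phi_j$, and we take it. As $\Phi_0=M$, after $r$ steps
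\[ d_l\le r\delta_X+\frac{\ln M}{\beta}+\frac{r\beta}{8}<r(\delta_X+\eta). \]

\emph{The restriction.} By (ii), the rule $P_X(\xi)\,p_l(0)=p_l(\xi)$ defines a polynomial matrix. It satisfies $P_X(0)=\mathrm{id}$, its degree is less than $r(\delta_X+\eta)$, and $P_X(\xi_j)$ maps $X$ into $g_jU_j$. Define $P_Y$ and $P_Z$ likewise. The polynomial $T(P_X(\xi)x,P_Y(\xi)y,P_Z(\xi)z)$ has degree less than $r$. By \eqref{eq:lagrange} and the invariance of $T$,
\[ T(x,y,z)=\sum_{j=1}^rc_j\,T_j\bigl(g_j^{-1}P_X(\xi_j)x,\ g_j^{-1}P_Y(\xi_j)y,\ g_j^{-1}P_Z(\xi_j)z\bigr).\qedhere \]
\end{proof}

\paragraph{Optimality.}
The tensor $\ang N$ is transitive with singleton parts. Over an algebraically closed field it is also irreducible, because it is preserved by simultaneous permutations and by diagonal scalings with product $1$. If $\delta_XN,\delta_YN,\delta_ZN$ are integers with sum $N$, we can delete one variable from every term, and nothing remains.

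\section{From Rarely Correct Algorithms to Holes}

In this section $\F$ is algebraically closed, and $N$ is the number of inputs of the tree.

\subsection{From Probability to Dimension}

We use B\'ezout's inequality \cite[Chapter 8]{BCS97} in the following form. If a polynomial of degree $D$ does not vanish identically on an irreducible variety $\mathcal V$, then its zero set in $\mathcal V$ has components of dimension $\dim\mathcal V-1$ and total degree at most $D\deg\mathcal V$. Slicing along a nonconstant coordinate and using induction gives the standard bound
\begin{equation}\label{eq:points}
|\mathcal V\cap S^N|\le\deg\mathcal V\cdot|S|^{\dim\mathcal V}.
\end{equation}

\begin{lemma}\label{lem:count}
Suppose a tree has degree at most $D$ and at most $t$ tests on each path. If its success set $\mathcal C$ is nonempty and has codimension $d$, then $\mathcal C$ contains at most a $((t+1)D/|S|)^d$ fraction of $S^N$.
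\end{lemma}

\begin{proof}
For $j=0,\dots,d$ we cover $\mathcal C$ by irreducible varieties of codimension $j$ and total degree at most $((t+1)D)^j$. The lemma then follows from \eqref{eq:points}. For $j=0$ take $\F^N$.

Let $\mathcal V$ belong to the cover for some $j<d$. A dense open subset of $\mathcal V$ follows one path $\pi$ of the tree. Consider $x\in\mathcal V\cap\mathcal C$.

Suppose $x$ leaves $\pi$ at some test. The tested function is regular at $x$, and if it vanished identically on $\mathcal V$ it would vanish at $x$. So it is nonzero on $\mathcal V$ and zero at $x$. Suppose instead that $x$ follows $\pi$ to the end. Then $\pi$ ends in an output. Since $j<d$, some entry of the error of that output is not identically zero on $\mathcal V$. Fix one such entry, independently of $x$. It vanishes at $x$.

Thus $\mathcal V\cap\mathcal C$ lies in at most $t+1$ hypersurfaces of degree at most $D$, none containing $\mathcal V$. B\'ezout's inequality gives the cover for $j+1$.
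\end{proof}

\subsection{Differentiating a Computation}

For a rational map $f$ that is regular at $p$, write $df_p(h)=\partial_hf(p)$ and $d^2f_p(h,h')=\partial_h\partial_{h'}f(p)$. These formal derivatives make sense in every characteristic.

\begin{lemma}[see \cite{Str73}]\label{lem:second}
Let $f$ be a list of values computed along a path of cost at most $s$. Let $p$ be a point, over any extension $\K$ of $\F$, at which no divisor on the path vanishes. Then the bilinear map $d^2f_p$ has rank at most $2s$ over $\K$.
\end{lemma}

\begin{proof}
If $w=uv$, then
\[ d^2w(h,h')=u\,d^2v(h,h')+v\,d^2u(h,h')+du(h)\,dv(h')+dv(h)\,du(h'). \]
For a division $u=w/v$, solve the same identity for $d^2u$. Each nonscalar step therefore introduces two products of a linear form in $h$ and a linear form in $h'$. By induction, the second derivative of every value is a linear combination of these products.
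\end{proof}

Let $\phi(\zeta)$ be a vector of power series, and let $u,u'$ be directions in the parameter space. Put $h=\partial_u\phi$, $h'=\partial_{u'}\phi$ and $h''=\partial_u\partial_{u'}\phi$, all at $\zeta=0$. If $f$ is regular at $\phi(0)$, the chain rule gives
\begin{equation}\label{eq:chain}
\partial_u\partial_{u'}(f\circ\phi)(0)=d^2f_{\phi(0)}(h,h')+df_{\phi(0)}(h'').
\end{equation}

\begin{prop}\label{prop:errors}
Suppose a tree of cost $s$ for a rational map $\mu$ has a nonempty success set of codimension $d$. Then there are a point $p$ where $\mu$ is regular, a subspace $\Theta\subseteq\F^N$ of codimension $d$, and a space $W$ of linear forms on the outputs of codimension at most $d$, such that the tensor
\[ (h,h',z)\mapsto z\bigl(d^2\mu_p(h,h')\bigr)\qquad\text{on }\Theta\times\Theta\times W \]
has rank at most $2s$.
\end{prop}

\begin{proof}
Let $\mathcal V$ be a component of codimension $d$ of the closure of the success set. A dense open subset of $\mathcal V$ follows one path, with output $f$, and the error $E=\mu-f$ vanishes on that subset. Choose a smooth point $p$ in it. Let $\Theta$ be the tangent space at $p$, and let $\phi$ be a formal parametrization of $\mathcal V$ at $p$.

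Since $E\circ\phi=0$, the map $dE_p$ vanishes on $\Theta$, so its rank is at most $d$. Let $W$ be the annihilator of its image. By \eqref{eq:chain}, $d^2E_p(h,h')$ lies in that image for all $h,h'\in\Theta$. Hence $z(d^2\mu_p(h,h'))=z(d^2f_p(h,h'))$ for $z\in W$. Now apply Lemma~\ref{lem:second}.
\end{proof}

\subsection{Errorless Algorithms}

\begin{prop}\label{prop:errorless}
Let $\F$ have characteristic zero. Suppose an errorless tree of cost $s$ for a polynomial map $\mu$ has a nonempty success set of codimension $d$. Then there are a point $p$ and a subspace $\Theta\subseteq\F^N$ of codimension $d$ such that the bilinear map $d^2\mu_p$ on $\Theta\times\Theta$ has border rank at most $2s$.
\end{prop}

\begin{proof}
The case $d=0$ follows from Proposition~\ref{prop:errors}, so let $d\ge1$. Choose a path ending in an output $f$ whose set of inputs has codimension $d$. That set has the form
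\[ \{x\in O: g_1(x)=\dots=g_k(x)=0\}. \]
Here $O$ is the open set on which the divisors and the values tested to be nonzero do not vanish, and the $g_i$ are the values tested to be zero. We work inside $O$. Let $\mathcal V$ be a component of this set of codimension $d$. The tree is errorless, so $E=\mu-f$ vanishes on $\mathcal V$.

\emph{Step 1: choosing $d$ equations.} There are linear combinations $G=(G_1,\dots,G_d)$ of the $g_i$ such that $\mathcal V$ is a component of $\{G=0\}$. Indeed, for $j<d$, every component of $\{G_1=\dots=G_j=0\}$ that contains $\mathcal V$ is strictly larger than $\mathcal V$. Some $g_i$ is therefore nonzero on it. A general combination $G_{j+1}$ is nonzero on all these components, and so lowers their dimension by one.

\emph{Step 2: a family of smooth level sets.} In characteristic zero, the points where $dG$ has rank less than $d$ are mapped by $G$ into a proper closed subset of $\F^d$ \cite[Proposition III.10.6]{Har77}. Let $H$ be a nonzero polynomial vanishing on that subset, and choose $v\ne0$ with $H(v)\ne0$.

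Let $\mathcal Y$ be a component of $\{x:G(x)\in\F v\}$ that contains $\mathcal V$. It is a component of a set defined by $d-1$ equations, so it is strictly larger than $\mathcal V$. On $\mathcal Y$ we have $G=\tau v$ for a regular function $\tau$. By Step 1, $\tau$ is not identically zero and $\mathcal V$ is a component of its zero set. Thus $\mathcal V$ has codimension one in $\mathcal Y$.

In the normalization of $\mathcal Y$, take a prime divisor $\mathcal V'$ that maps onto $\mathcal V$. Take a general point $p'\in\mathcal V'$, with image $p\in\mathcal V$. A normal variety is smooth in codimension one, so both the normalization and $\mathcal V'$ are smooth at $p'$. Near $p'$, the function $\tau$ is a unit times the $e$-th power of a local equation of $\mathcal V'$, for some $e\ge1$. Taking a formal $e$-th root of the unit, we write $\tau=\lambda^e$, where $\lambda$ is a formal local equation of $\mathcal V'$.

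Choose $N-d$ input coordinates that are algebraically independent on $\mathcal V$, and let $\zeta$ be these coordinates minus their values at $p$. Since the characteristic is zero and $p'$ is general, they are local coordinates on $\mathcal V'$. So $(\zeta,\lambda)$ are formal coordinates on the normalization. Its map to $\F^N$ is a vector of power series $\phi(\zeta,\lambda)$ with
\begin{equation}\label{eq:family}
G\circ\phi=\lambda^ev,\qquad E\circ\phi\equiv0\pmod\lambda.
\end{equation}

\emph{Step 3: computing the curvature.} Work over $\K=\F((\lambda))$, and take all derivatives at the point $\phi(0,\lambda)$. No divisor vanishes there, because the point reduces to $p\in O$. By the Nullstellensatz, a power of $H\circ G$ lies in the ideal generated by the maximal minors of $dG$ in the local ring at $p$. As $H(\lambda^ev)\ne0$, the map $dG$ has rank $d$ over $\K$.

Define $h,h',h''$ as in \eqref{eq:chain}, differentiating only in $\zeta$. Let $\mathcal N\subseteq\K^N$ be the $d$-dimensional subspace on which the chosen coordinates vanish. Those coordinates of $\phi$ equal $\zeta$ plus constants. Hence $h''\in\mathcal N$, and as $u$ varies the vectors $h$ span a complement of $\mathcal N$. By \eqref{eq:family}, $dG$ vanishes on this complement. So $dG|_{\mathcal N}$ has an inverse $\Lambda$. Applying \eqref{eq:chain} to $G$ gives
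\[ h''=-\Lambda\,d^2G(h,h'). \]
Applying it to $E=\mu-f$ then gives
\[ d^2\mu(h,h')-\partial_u\partial_{u'}(E\circ\phi)(0,\lambda)=d^2f(h,h')+dE\,\Lambda\,d^2G(h,h'). \]

View both sides as bilinear maps in $(u,u')$. The right side is a linear image of the second derivative of $(f,g_1,\dots,g_k)$, so its rank over $\K$ is at most $2s$ by Lemma~\ref{lem:second}. The left side has coefficients in $\F[[\lambda]]$. Modulo $\lambda$, the vectors $h$ range over a subspace $\Theta\subseteq\F^N$ of codimension $d$, and by \eqref{eq:family} the left side becomes $d^2\mu_p$ on $\Theta\times\Theta$. This proves the bound on the border rank.
\end{proof}

\subsection{Summary}

For a bilinear map, the subspace $\Theta$ turns into holes in the two input dimensions.

\begin{lemma}\label{lem:split}
Let $\mu\colon X\times Y\to Z^*$ be bilinear, with tensor $T$. Let $\Theta\subseteq X\oplus Y$ have codimension $d$, and let $W\subseteq Z$ be a subspace. Then the tensor of $d^2\mu$ on $\Theta\times\Theta\times W$ restricts to $T|_{U,V,W}$ for some $U,V$ with $\codim U+\codim V=d$.
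\end{lemma}

\begin{proof}
Let $U$ be the projection of $\Theta$ to $X$, and let $V=\{y:(0,y)\in\Theta\}$. Then $\dim U+\dim V=\dim\Theta$. Choose a linear section $x\mapsto(x,\ell(x))$ from $U$ to $\Theta$. At every point,
\[ d^2\mu\bigl((x,\ell(x)),(0,y)\bigr)=\mu(x,y)+\mu(0,\ell(x))=\mu(x,y).\qedhere \]
\end{proof}

\begin{theorem}\label{thm:dimension}
Let $\F$ be algebraically closed, $0<\eps<1$, $m=\lceil25/\eps\rceil$ and $a,b,c\ge m$. Suppose a tree of cost $s$ for the $a\times b\times c$ matrix product has a nonempty success set of codimension $d$.
\begin{enumerate}
\item[(a)] If $\dfrac d{\min\{ab,bc\}}+\dfrac d{ac}\le1-\eps$, then $R(\ang{a,b,c})\le16m^3s$.
\item[(b)] If $\F$ has characteristic zero, the tree is errorless, and $d\le(1-\eps)\min\{ab,bc\}$, then $\bR(\ang{a,b,c})\le16m^3s$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), Proposition~\ref{prop:errors} and Lemma~\ref{lem:split} give a broken copy of rank at most $2s$ with $\delta_X+\delta_Y\le d/\min\{ab,bc\}$ and $\delta_Z\le d/(ac)$. In case (b), Proposition~\ref{prop:errorless} and Lemma~\ref{lem:split} give one of border rank at most $2s$, with the same bound on $\delta_X+\delta_Y$ and with $\delta_Z=0$. In both cases \eqref{eq:sum} applies. By Theorem~\ref{thm:mm}, the direct sum of $8m^3$ such copies restricts to $\ang{a,b,c}$.
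\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pass to the algebraic closure, and let $d$ be the codimension of the success set. By Lemma~\ref{lem:count}, the success probability is at most $Q^{-d}$. In case (a) this gives $d<(1-\eps)n^2b/(n+b)$, that is, $d/(nb)+d/n^2<1-\eps$. In case (b) it gives $d<(1-\eps)nb$. Now apply Theorem~\ref{thm:dimension} with $a=c=n$, followed by \eqref{eq:bini}.
\end{proof}

\paragraph{Optimality.}
We verify the middle column of Table~\ref{tab:main}. If $0\in S$, then $A=0$ with probability $q^{-nb}$. This gives the first and last rows. Over $\F_q$, the condition $AB=0$ consists of $n^2$ homogeneous linear equations in $B$, so it holds with probability at least $q^{-n^2}$. For $b=n$, the matrix $A$ has rank $k$ with probability $\Omega(q^{-(n-k)^2})$, and given this, $AB=0$ with probability $q^{-kn}$. Taking $k=\fl{n/2}$ gives the exponent $\lceil3n^2/4\rceil$, which is the geometric rank computed in \cite{KMZ23}.

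\section{Further Consequences}

\paragraph{Errors of low slice rank.}
An additive error can be repaired if its slice rank is a constant factor below the maximum. The choice $T'=0$ shows that the maximum itself cannot be allowed.

\begin{cor}
Let $0<\eps<1$.
\begin{enumerate}
\item[(a)] Let $\F$ be infinite and $n\ge m=\lceil25/\eps\rceil$. If $\ang{n,n,n}-T'$ has slice rank at most $(1-\eps)n^2$, then $T'$ restricts to $\ang{\fl{n/m},\fl{n/m},\fl{n/m}}$.
\item[(b)] Let $\F$ be algebraically closed, and let $T$ be an irreducible $N\times N\times N$ tensor with $N\ge2$. If $T-T'$ has slice rank at most $(1-\eps)N$, then a direct sum of $O(\eps^{-2}\log N)$ copies of $T'$ restricts to $T$.
\end{enumerate}
\end{cor}

\begin{proof}
On the subspaces where the difference vanishes, $T'$ is a broken copy whose hole fractions add up to at most $1-\eps$. Apply Theorem~\ref{thm:mm} or Theorem~\ref{thm:sym}(b).
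\end{proof}

\paragraph{Small fields.}
For bilinear algorithms, no assumption on the field size is needed.

\begin{cor}\label{cor:small}
Let $q$ be any prime power. If a bilinear map of rank $s$ over $\F_q$ agrees with $n\times n$ matrix multiplication on more than a $q^{-n^2/7}$ fraction of the inputs, then $s=\Omega(n^\omega)$.
\end{cor}

\begin{proof}
We use Theorem~\ref{thm:main}(a) with $\kappa=1$, $t=0$, $D=2$ and $\eps=1/7$. It requires success probability greater than $(q/2)^{-3n^2/7}$. This holds for $q\ge3$, since then $q/2\ge q^{1/3}$.

For $q=2$, let $\Delta$ be the error tensor. The success probability is its \emph{bias} $\Pr[\Delta(x,y,\cdot)=0]$. Bias is multiplicative under direct sums and does not decrease under restriction \cite{Lov19}. Run the same algorithm over $\F_4$. Its error, viewed as a tensor over $\F_2$, is a restriction of three copies of $\Delta$, because multiplication in $\F_4$ has rank $3$ over $\F_2$. The success probability over $\F_4$ therefore exceeds $2^{-3n^2/7}$, as required for $q=4$.
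\end{proof}

\paragraph{Other problems.}
Proposition~\ref{prop:errors} and Theorem~\ref{thm:sym}(b) can be combined whenever the second derivative of a problem has enough symmetry. We illustrate this with matrix inversion. Some bound on the codimension is necessary, since orthogonal matrices have codimension $n(n+1)/2$ and are inverted at cost zero.

\begin{cor}
Let $\F$ be algebraically closed of characteristic zero, $n\ge3$ and $0<\eps<1$. A tree that inverts $n\times n$ matrices on a nonempty set of codimension $d\le(1-\eps)(n^2-1)/3$ has cost $\Omega(\eps^2n^\omega/\log n)$.
\end{cor}

\begin{proof}
The second derivative of inversion at $p$ sends $(h,h')$ to $p^{-1}hp^{-1}h'p^{-1}+p^{-1}h'p^{-1}hp^{-1}$. After invertible substitutions, its tensor is $\tr(xyz+yxz)$. Let $J$ be this form on traceless matrices. It is irreducible, because conjugation preserves it and acts irreducibly on traceless matrices.

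Let $s$ be the cost of the tree. Proposition~\ref{prop:errors} gives a broken copy of $J$ of rank at most $2s$, with codimension at most $d$ in each dimension. By Theorem~\ref{thm:sym}(b), $R(J)=O(s\eps^{-2}\log n)$. Finally, take three disjoint sets of $\fl{n/3}$ indices, and support $x,y,z$ on the blocks $(1,2)$, $(2,3)$, $(3,1)$ respectively. Then $yx=0$, so $J$ restricts to $\ang{\fl{n/3},\fl{n/3},\fl{n/3}}$. The claim follows from \eqref{eq:bini}.
\end{proof}

\begin{thebibliography}{VXXZ24}
\small

\bibitem[AGGS22]{AGGS22} V.~R. Asadi, A.~Golovnev, T.~Gur, and I.~Shinkar. Worst-case to average-case reductions via additive combinatorics. In \emph{STOC}, 2022.

\bibitem[AKZ21]{AKZ21} K.~Adiprasito, D.~Kazhdan, and T.~Ziegler. On the Schmidt and analytic ranks for trilinear forms. arXiv:2102.03659, 2021.

\bibitem[BCS97]{BCS97} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

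\bibitem[BGW88]{BGW88} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In \emph{STOC}, 1988.

\bibitem[BKL91]{BKL91} P.~B\"urgisser, M.~Karpinski, and T.~Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. \emph{Comput. Complexity}, 1, 1991.

\bibitem[BL94]{BL94} B.~Beckermann and G.~Labahn. A uniform approach for the fast computation of matrix-type Pad\'e approximants. \emph{SIAM J. Matrix Anal. Appl.}, 15, 1994.

\bibitem[BLR93]{BLR93} M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.}, 47, 1993.

\bibitem[BSTT06]{BSTT06} A.~Bondy, J.~Shen, S.~Thomass\'e, and C.~Thomassen. Density conditions for triangles in multipartite graphs. \emph{Combinatorica}, 26, 2006.

\bibitem[B\"ur04]{Bur04} P.~B\"urgisser. The complexity of factors of multivariate polynomials. \emph{Found. Comput. Math.}, 4, 2004.

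\bibitem[CM22]{CM22} A.~Cohen and G.~Moshkovitz. Structure vs. randomness for bilinear maps. \emph{Discrete Analysis}, 2022.

\bibitem[CW90]{CW90} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.}, 9, 1990.

\bibitem[DWZ23]{DWZ23} R.~Duan, H.~Wu, and R.~Zhou. Faster matrix multiplication via asymmetric hashing. In \emph{FOCS}, 2023.

\bibitem[Eis95]{Eis95} D.~Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem[Har77]{Har77} R.~Hartshorne. \emph{Algebraic Geometry}. Springer, 1977.

\bibitem[HS23]{HS23} S.~Hirahara and N.~Shimizu. Hardness self-amplification: simplified, optimized, and unified. In \emph{STOC}, 2023.

\bibitem[KMZ23]{KMZ23} S.~Kopparty, G.~Moshkovitz, and J.~Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. \emph{Discrete Analysis}, 2023.

\bibitem[Li26]{Li26} B.~Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

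\bibitem[LM18]{LM18} J.~M. Landsberg and M.~Micha{\l}ek. A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication. \emph{Int. Math. Res. Not.}, 2018.

\bibitem[Lov19]{Lov19} S.~Lovett. The analytic rank of tensors and its applications. \emph{Discrete Analysis}, 2019.

\bibitem[Ope26]{Ope26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem[Sch81]{Sch81} A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.}, 10, 1981.

\bibitem[Str73]{Str73} V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.}, 264, 1973.

\bibitem[Str88]{Str88} V.~Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.}, 384, 1988.

\bibitem[Uzn26]{Uzn26} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\bibitem[VXXZ24]{VXXZ24} V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New bounds for matrix multiplication: from alpha to omega. In \emph{SODA}, 2024.

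\bibitem[VZ26]{VZ26} P.~Vrana and J.~Zuiddam. The asymptotic spectrum of tensors is connected. arXiv:2611.34664, 2026.

\end{thebibliography}
\end{document}
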